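# A Short Proof of Robust Generalization for Hypothesis Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Wang & Arora (2024). It bounds the robust generalization gap of adversarial regularized empirical risk minimization (A-RERM) in terms of the sample size $n$, the regularization parameter $\lambda$, and the robust loss of a given auxiliary predictor. We give a short, self-contained proof that uses neither Rademacher complexity nor uniform convergence. It compares two runs of noisy stochastic gradient descent: one approaches the A-RERM solution, and the other never reads half of the sample.

The theorem was stated for all $\lambda>0$, and we show that in this generality it is false. We prove the stated bound for every $\lambda\ge 1/\sqrt n$, with no convexity assumption and no factor of $\log n$. For smaller $\lambda$, the same proof gives the bound with one additional term. A counterexample shows that such a term is necessary and that the threshold $1/\sqrt n$ cannot be lowered in order.

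## 1. Introduction

A robust model is often obtained by adjusting predictors that already exist. Hypothesis transfer learning (HTL) describes this practice. The learner receives a fixed combination $f^{\rm aux}_\beta=\sum_j\beta_jf_j^{\rm aux}$ of auxiliary hypotheses and adds a correction $h$ from a reproducing kernel Hilbert space (RKHS). The A-RERM rule chooses $h$ to minimize the worst-case training loss plus $\lambda\|h\|^2$.

According to Wang & Arora (2024, Theorem 3.1), the robust generalization gap of this rule is $O(1/\sqrt n)$, and improves to $O(1/n)$ when $f^{\rm aux}_\beta$ is already robust. Their argument combines a Bennett-type uniform deviation bound, a contraction lemma for smooth adversarial losses, and a duality inequality for strongly convex regularizers. We know of no other proof. One of its steps treats the worst-case perturbations as independent of the Rademacher signs, which they are not (see Section 3.2). Our contributions are as follows.

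In Section 3.1, we give a bound that holds for every $\lambda>0$ and implies theirs whenever $\lambda\ge1/\sqrt n$. The proof consists of two elementary lemmas and a telescoping sum.

In Section 3.2, we construct problems that satisfy all of their assumptions and violate their bound once $\lambda\sqrt n\to0$. We therefore do not prove the literal statement "for any $\lambda>0$", which admits no proof. We prove it down to the threshold at which it fails, and we prove a corrected statement below that threshold.

### 1.1. Related Work

**Hypothesis Transfer Learning.** Fast rates from auxiliary hypotheses, without an adversary, are due to Kuzborskij & Orabona (2017). Wang & Arora (2024) formulated the robust problem and the bound studied here. Like both papers, we use the self-bounding property of smooth non-negative losses, following Srebro et al. (2010).

**Change of Measure and Chaining.** The closest technique to ours is that of Negrea et al. (2019), who bound the generalization error of Langevin dynamics by comparing it with a forecast made from part of the sample. Neu et al. (2021) add noise to gradient descent purely for the analysis. Divergence bounds were combined with chaining by Audibert & Bousquet (2007), Asadi et al. (2018) and Zhou et al. (2022). Our epoch schedule follows Hazan & Kale (2014), and Lemma A.2 is a self-normalized inequality of a standard kind (de la Peña et al., 2004). What we add is Lemma A.1, which makes these ideas apply to an exact minimizer of a non-convex objective.

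**Failure of Uniform Convergence.** Empirical minimizers can overfit in stochastic convex optimization (Shalev-Shwartz et al., 2010; Feldman, 2016; Burla & Livni, 2026) and in robust classification (Montasser et al., 2019). Our counterexample uses Feldman's device of a random subset of exponentially many nearly orthogonal vectors. We combine it with a non-convex loss that overcomes the regularizer.

## 2. Problem Setup

**Notation.** Examples are pairs $z=(x,y)\in\mathcal X\times[-1,1]$, and $S=(z_1,\dots,z_n)\sim\mathcal D^n$. We write $\mathcal Df=\mathbb E_{z\sim\mathcal D}f(z)$. The symbol $\lesssim$ hides absolute constants, and $0/0=0$.

**Assumption 1.** The loss $\phi:\mathbb R\to[0,M]$ is non-increasing and $H$-smooth, meaning that $\phi'$ is $H$-Lipschitz. Here $H,M>0$.

**Assumption 2.** The kernel of the RKHS $\mathcal H$ satisfies $k(x,x)\le\kappa$, and $f^{\rm aux}_\beta$ is a fixed bounded function.

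**Adversarial Attacks.** The adversary may move $x$ anywhere in a nonempty set $\mathcal B(x)\subseteq\mathcal X$, for example an $\ell_p$ ball. The robust margin and the robust loss of a correction $h\in\mathcal H$ are
$$m(h,z)=\inf_{\tilde x\in\mathcal B(x)}y\,(h+f_\beta^{\rm aux})(\tilde x),\qquad \ell(h,z)=\sup_{\tilde x\in\mathcal B(x)}\phi\big(y\,(h+f_\beta^{\rm aux})(\tilde x)\big)=\phi(m(h,z)).$$
The function $m(\cdot,z)$ is an infimum of affine functions whose slopes have norm at most $\sqrt\kappa$. It is therefore concave and $\sqrt\kappa$-Lipschitz. We write $\nabla m(h,z)$ for its supergradient of least norm, so $\|\nabla m\|^2\le\kappa$. As usual, we take $\mathcal H$ to be separable and $m$ to be measurable.

### 2.1. Robust Transfer from Auxiliary Hypotheses

Let $L(h)=\mathcal D\ell(h,\cdot)$ and $\widehat L(h)=\frac1n\sum_i\ell(h,z_i)$. The robust loss of the auxiliary predictor is $L_0=L(0)$. A-RERM outputs $\hat h+f^{\rm aux}_\beta$, where
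$$\hat h\in\operatorname*{argmin}_{h\in\mathcal H}\Phi(h),\qquad \Phi(h)=\widehat L(h)+\lambda\|h\|^2 .$$
A minimizer exists because $\Phi$ is coercive and weakly lower semicontinuous. It need not be unique.

Wang & Arora (2024) also assume that $|f_j^{\rm aux}|\le C$ and that $\Psi(\beta)\le\rho$ for a 1-strongly convex $\Psi$. Their theorem asserts that, with probability at least $1-\delta$,
$$|L(\hat h)-\widehat L(\hat h)|\le\tilde O\left(\frac{(1+\lambda^{-1/2})\big(L_0/\sqrt\lambda+\sqrt{L_0\rho}\big)+\sqrt{L_0}}{\sqrt n}+\frac{(1+\lambda^{-1/2})\big(\sqrt{L_0/\lambda}+\sqrt\rho\big)+1}{n}\right).\tag{WA}$$
Here $\tilde O$ hides $H,M,\kappa,C$ and powers of $\log(1/\delta)$. The final $1/n$ is the term $M\log(1/\delta)/n$ in the detailed statement in their Appendix A.

### 2.2. Smoothness and Change of Measure

If $\psi:\mathbb R\to[0,\infty)$ is $H$-smooth, then $0\le\psi(t-\psi'(t)/H)\le\psi(t)-\psi'(t)^2/(2H)$, and so
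$$(\psi')^2\le2H\psi.\tag{1}$$
In particular, $\sqrt\phi$ is $\sqrt{H/2}$-Lipschitz. Factoring a difference of squares gives
$$\big(\ell(g,z)-\ell(h,z)\big)^2\le H\kappa\,\|g-h\|^2\,\big(\ell(g,z)+\ell(h,z)\big).\tag{2}$$
We also use the Donsker–Varadhan inequality. For probability measures $\mathbb P,\mathbb Q$ and a bounded random variable $X$,
$$\mathbb E_{\mathbb Q}X\le{\rm KL}(\mathbb Q\,\|\,\mathbb P)+\log\mathbb E_{\mathbb P}e^X.\tag{3}$$

## 3. Robust Generalization Guarantees

### 3.1. Bounding the Robust Generalization Gap

**Theorem 3.1.** Let Assumptions 1 and 2 hold, let $\lambda>0$ and $\delta\in(0,1)$, and put
$$b=\log\frac4\delta,\qquad R=2L_0+\frac{2Mb}n,\qquad\theta=1+\Big\lceil\frac{H\kappa}\lambda\Big\rceil,\qquad\varepsilon=\sqrt{\frac{\theta(\theta+b)}n}.$$
With probability at least $1-\delta$, every A-RERM solution $\hat h$ satisfies
$$|L(\hat h)-\widehat L(\hat h)|\lesssim\sqrt{\frac{MRb}n}+R\,(\varepsilon+\varepsilon^2).$$

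**Corollary 3.2.** For every $\lambda>0$, with probability at least $1-\delta$,
$$|L(\hat h)-\widehat L(\hat h)|\le\tilde O\left(\sqrt{\frac{L_0}n}+\frac{L_0}{\lambda\sqrt n}+\frac1n+\frac{L_0+1/n}{\lambda^2n}\right).\tag{4}$$
If $\lambda\ge1/\sqrt n$, the last term can be deleted, and (WA) holds.

For fixed $\lambda$, this gives the rate $1/\sqrt n$ in general and the rate $1/n$ when $L_0=O(1/n)$. The bound is two-sided and allows arbitrary perturbation sets. It does not depend on $\rho$ or $C$.

The idea of the proof is to replace the loss on each example by a convex upper bound that is tight at $\hat h$. Noisy gradient descent on these convex losses halves our bound on its distance to $\hat h$ in each epoch. It differs from noisy gradient descent on the true loss by only $O(\theta)$ in relative entropy per epoch. The latter process ignores half of the sample, and that half serves as a test set.

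### 3.2. Small Regularization Parameters

**Theorem 3.3.** There are absolute constants $c,d_0,H>0$ such that the following holds for all integers $d_0\le d\le n$. There is a problem satisfying Assumptions 1 and 2 in which $\phi$ is strictly decreasing, the perturbation sets are $\ell_p$ balls, and
$$M=2,\qquad\kappa=9,\qquad C=1,\qquad\rho=2,\qquad\frac1d\le L_0\le\frac2d .$$
For $\lambda=1/(6d)$, with probability at least $1/2$, every A-RERM solution has $\widehat L(\hat h)\le1/d$ and $L(\hat h)\ge cd/n$.

For these parameters and $\delta=1/4$, the right side of (WA) is $O(1/\sqrt n)$. Hence (WA) fails whenever $d/\sqrt n\to\infty$, that is, whenever $\lambda\sqrt n\to0$. At $d=n$, the gap is bounded below by a constant. For $\sqrt n\ll d\le n$, the bound (4) is $O(d/n)$, so it is attained up to a constant factor.

The error in the original argument is in the proof of Theorem A.5 of Wang & Arora (2024). A duality inequality is applied there to the vectors $\sigma_ik(\tilde x_i,\cdot)$, suitably scaled, and the cross terms are discarded as having mean zero. However, $\tilde x_i$ is the worst perturbation for the hypothesis that attains the supremum, so it depends on all the signs $\sigma_1,\dots,\sigma_n$.

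Uniform convergence over a ball in fact fails even for fixed $\lambda$. Take $f_\beta^{\rm aux}=0$, take $2n$ equally likely examples with label 1, and take orthonormal vectors $e_A$ for $A\subseteq[2n]$. Let example $i$ be perturbable to the feature $0$ and to each feature $-e_A$ with $i\in A$. Then $re_A$, for $r>0$, has margin $-r$ on $A$ and margin $0$ elsewhere. If $A$ is the set of unsampled examples, its gap is at least $(\phi(-r)-\phi(0))/2$ for every $n$.

## 4. Conclusion and Discussion

The guarantee of Wang & Arora (2024) for A-RERM in an RKHS holds for $\lambda\ge1/\sqrt n$ and needs an additional term below that order. Our proof uses the optimality of $\hat h$ and the concavity of the robust margin. Concavity fails for ReLU networks, so we make no claim about that extension in their paper. We also do not address their results on excess risk or on proximal adversarial training.

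## A. Proofs for Section 3.1

We begin with the two runs of gradient descent, which are used only in the analysis. Let $T_j=4^{j+3}\theta$ and $\eta_j=8/(\lambda T_j)$. Let $J\ge0$ be the largest integer with $T_1+\dots+T_J\le n/2$. By maximality, $2^{-J}\lesssim\sqrt{\theta/n}$.

Set $h_0=0$. For $j=1,\dots,J$, epoch $j$ starts at $g=h_{j-1}$ and takes $T_j$ steps
$$g\leftarrow g-\eta_j\big(a\,\nabla m(g,z_i)+2\lambda g\big),\qquad i\sim{\rm Uniform}[n],\quad a\sim N(\mu,HR),$$
with fresh randomness at each step. Its output $h_j$ is the average of the $T_j$ points from which steps were taken. The two runs differ only in the mean $\mu$.

- The **plain run**, with law $\mathbb P$ given $S$, uses $\mu=\phi'(m(g,z_i))$.
- The **guided run**, with law $\mathbb Q$ given $S$ and a minimizer $\hat h$, uses $\mu=q_i'(m(g,z_i))$.

To define $q_i$, put $m_i=m(\hat h,z_i)$. The function $q_i(t)$ equals the parabola
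$$\phi(m_i)+\phi'(m_i)(t-m_i)+\tfrac H2(t-m_i)^2$$
up to its vertex $m_i-\phi'(m_i)/H\ge m_i$, and is constant afterwards. Thus $q_i$ is convex, non-increasing and $H$-smooth, with $q_i(m_i)=\phi(m_i)$. Moreover $q_i\ge\phi$, by smoothness of $\phi$ up to the vertex and by monotonicity of $\phi$ beyond it.

The *$j$-th transcript* consists of the indices $i$ from all $J$ epochs and the coefficients $a$ from the first $j$ epochs. Given $S$, it determines $h_0,\dots,h_j$ by the same rule in both runs. We denote its two laws by $\mathbb P_j$ and $\mathbb Q_j$.

**Lemma A.1.** Fix $S$ with $\widehat L(0)\le R$, and fix a minimizer $\hat h$. For $0\le j\le J$,
$$\lambda\,\mathbb E_{\mathbb Q}\|h_j-\hat h\|^2\le4^{-j}R,\qquad\mathbb E_{\mathbb Q}\widehat L(h_j)\le2R,\qquad{\rm KL}(\mathbb Q_j\,\|\,\mathbb P_j)\le128\,\theta j.$$

*Proof.* Let $F(g)=\frac1n\sum_iq_i(m(g,z_i))+\lambda\|g\|^2$ and $\Delta(g)=F(g)-F(\hat h)$. We have
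$$F\ge\Phi\ge\Phi(\hat h)=F(\hat h),\qquad\Phi(\hat h)\le\Phi(0)\le R.$$
Each $q_i(m(\cdot,z_i))$ is convex, with subgradient $q_i'\nabla m$. Hence $F$ is $2\lambda$-strongly convex with minimizer $\hat h$, and
$$\lambda\|g-\hat h\|^2\le\Delta(g),\qquad F(g)-\Phi(g)\le\Delta(g),\qquad\widehat L(g)\le F(g)\le\Delta(g)+R.\tag{5}$$

We use induction on $j$. The case $j=0$ follows from $\lambda\|\hat h\|^2\le\Phi(\hat h)\le R$.

Consider a guided step from $g$ to $g^+=g-\eta_j\xi$. Given $g$, the mean of $\xi$ is a subgradient of $F$ at $g$. Applying (1) to $q_i$ and then Cauchy–Schwarz,
$$\|q_i'\nabla m+2\lambda g\|^2\le\big(\sqrt{2H\kappa q_i}+2\lambda\|g\|\big)^2\le(2H\kappa+4\lambda)(q_i+\lambda\|g\|^2).$$
The Gaussian noise adds at most $H\kappa R$ to the second moment, so
$$\mathbb E\big[\|\xi\|^2\mid g\big]\le(2H\kappa+4\lambda)F(g)+H\kappa R\le4\lambda\theta\,(\Delta(g)+R).$$
Expanding the square and using $4\lambda\theta\eta_j=4^{-j}/2\le1$, we obtain
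$$\mathbb E\big[\|g^+-\hat h\|^2\mid g\big]\le\|g-\hat h\|^2-\eta_j\Delta(g)+\tfrac12\eta_j4^{-j}R.$$
Sum over the steps of epoch $j$ and apply the induction hypothesis:
$$\sum_{\text{steps}}\mathbb E_{\mathbb Q}\Delta(g)\le\frac{4^{1-j}R}{\lambda\eta_j}+\frac{T_j4^{-j}R}2=T_j4^{-j}R=64\,\theta R.\tag{6}$$
By convexity, $\mathbb E_{\mathbb Q}\Delta(h_j)\le4^{-j}R$. With (5), this proves the first two claims.

The indices have the same law in both runs. Given the past and the current index, the divergence between the two laws of $a$ is $(q_i'-\phi')^2/(2HR)$, evaluated at $m(g,z_i)$. The function $q_i-\phi$ is non-negative and $2H$-smooth, so by (1) this divergence is at most $2(q_i-\phi)/R$. Its average over $i$ is therefore at most $2(F(g)-\Phi(g))/R\le2\Delta(g)/R$. By the chain rule and (6), epoch $j$ contributes at most $128\,\theta$. ∎

The second lemma concerns a single function evaluated on fresh data.

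**Lemma A.2.** Let $f$ be a fixed bounded function, and let $(z_i)_{i\in U}$ be finitely many independent draws from $\mathcal D$. Define
$$Z(f)=\frac{\big|\sum_{i\in U}(\mathcal Df-f(z_i))\big|}{\big(\sum_{i\in U}(\mathcal Df^2+f(z_i)^2)\big)^{1/2}}.$$
Then $\mathbb Ee^{Z(f)^2/8}\le\sqrt2$.

*Proof.* Take independent copies $z_i'$, and let $\mathbb E'$ denote expectation over them. Put $X_i=f(z_i')-f(z_i)$ and $Y=\sum X_i/(\sum X_i^2)^{1/2}$. By Cauchy–Schwarz,
$$\Big(\mathbb E'\sum X_i\Big)^2\le\mathbb E'Y^2\cdot\mathbb E'\sum X_i^2\le2\,\mathbb E'Y^2\cdot\sum\big(\mathcal Df^2+f(z_i)^2\big),$$
so $Z(f)^2\le2\,\mathbb E'Y^2$. The $X_i$ are independent and symmetric. Conditioning on their absolute values and using $\cosh s\le e^{s^2/2}$ gives $\mathbb Ee^{tY}\le e^{t^2/2}$ for all real $t$. With an independent $\gamma\sim N(0,1)$, Jensen's inequality now gives
$$\mathbb Ee^{Z(f)^2/8}\le\mathbb Ee^{Y^2/4}=\mathbb Ee^{\gamma Y/\sqrt2}\le\mathbb Ee^{\gamma^2/4}=\sqrt2.\qquad∎$$

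*Proof of Theorem 3.1.* Let $U$ be the set of indices that are never drawn, so that $|U|\ge n/2$. Let $\widehat L_U$ be the average loss over $U$, and put $Z_j=Z\big(\ell(h_j,\cdot)-\ell(h_{j-1},\cdot)\big)$.

**The good event.** By Bernstein's inequality, $|\widehat L(0)-L_0|\le\sqrt{2ML_0b/n}+Mb/n$ with probability at least $1-\delta/2$. This implies
$$\widehat L(0)\le R,\qquad|\widehat L(0)-L_0|\le2\sqrt{MRb/n}.\tag{7}$$
Now consider the plain run on a random sample. Condition on the indices, the Gaussian noise, and the examples outside $U$. Then every $h_j$ is fixed, while the examples in $U$ remain independent draws from $\mathcal D$. Lemma A.2 gives $\mathbb E_S\mathbb E_{\mathbb P}e^{Z_j^2/8}\le\sqrt2$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$ over $S$,
$$\mathbb E_{\mathbb P}e^{Z_j^2/8}\le2^je^b\qquad\text{for all }1\le j\le J.\tag{8}$$
Fix a sample satisfying (7) and (8), and fix any minimizer $\hat h$. From here on, $\mathbb E$ means $\mathbb E_{\mathbb Q}$. Since $Z_j$ is a function of the $j$-th transcript, (3), (8) and Lemma A.1 give
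$$\mathbb EZ_j^2\lesssim j(\theta+b)\qquad\text{for }1\le j\le J.\tag{9}$$
We end the sequence with $h_{J+1}=\hat h$. For this last term we use only $Z_{J+1}^2\le2n$, which holds by Cauchy–Schwarz.

**Telescoping.** Let $G_j=L(h_j)-\widehat L_U(h_j)$ and $\Gamma=\max_{0\le j\le J+1}|G_j|$. Since $\widehat L_U\le2\widehat L$, we have $L(h_j)+\widehat L_U(h_j)\le\Gamma+4\widehat L(h_j)$. Applying (2) to the denominator of $Z_j$ therefore gives $|G_j-G_{j-1}|\le e_j\sqrt{\Gamma+W_j}$, where
$$e_j=2Z_j\sqrt{H\kappa/n}\,\|h_j-h_{j-1}\|,\qquad W_j=2\widehat L(h_j)+2\widehat L(h_{j-1}).$$
With sums over $1\le j\le J+1$, it follows that $\Gamma\le|G_0|+\sqrt\Gamma\sum e_j+\sum e_j\sqrt{W_j}$. Solving this quadratic inequality yields
$$\sqrt\Gamma\le\sqrt{|G_0|}+\sum e_j+\sum\sqrt{e_j}\,W_j^{1/4}.\tag{10}$$

**Taking expectations.** Lemma A.1 and $\widehat L(\hat h)\le R$ give $\mathbb EW_j\le8R$ and $H\kappa\,\mathbb E\|h_j-h_{j-1}\|^2\le9\cdot4^{-j}\theta R$. By Cauchy–Schwarz and (9),
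$$\mathbb Ee_j\lesssim\sqrt j\,2^{-j}\,\varepsilon\sqrt R\quad(j\le J),\qquad\mathbb Ee_{J+1}\lesssim2^{-J}\sqrt{\theta R}\lesssim\varepsilon\sqrt R.$$
Also $\mathbb E[\sqrt{e_j}\,W_j^{1/4}]\le\sqrt{\mathbb Ee_j}\,(8R)^{1/4}$. The two sums in (10) thus have expectations $\lesssim\varepsilon\sqrt R$ and $\lesssim\sqrt{\varepsilon R}$, respectively.

Given its size, $U$ is a uniformly random subset of $[n]$. For $h\in\{0,\hat h\}$, the variance bound for sampling without replacement gives
$$\mathbb E\big(\widehat L_U(h)-\widehat L(h)\big)^2\le\frac2n\cdot\frac1n\sum_i\ell(h,z_i)^2\le\frac{2MR}n.\tag{11}$$
With (7), this shows that $\mathbb E|G_0|\lesssim\sqrt{MRb/n}$.

Finally, $|L(\hat h)-\widehat L(\hat h)|\le\Gamma+|\widehat L_U(\hat h)-\widehat L(\hat h)|$, and the left side is constant under $\mathbb Q$. Taking square roots and then expectations, we conclude from (10) and (11) that
$$|L(\hat h)-\widehat L(\hat h)|^{1/2}\lesssim(MRb/n)^{1/4}+\varepsilon\sqrt R+\sqrt{\varepsilon R}.$$
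Squaring proves the theorem. ∎

*Proof of Corollary 3.2.* Substitute $R=\tilde O(L_0+1/n)$ and $\varepsilon=\tilde O\big((1+1/\lambda)/\sqrt n\big)$ into Theorem 3.1. The inequalities $\varepsilon/n\le(1+\varepsilon^2)/n$ and $L_0\le\sqrt{ML_0}\le M$ give (4). If $\lambda\sqrt n\ge1$, the last term of (4) is at most $L_0/(\lambda\sqrt n)+1/n$. Each of the other three terms appears in (WA). ∎

## B. Proofs for Section 3.2

Nothing in Appendix A depends on this section.

*Proof of Theorem 3.3.* Let $\tau=1/3600$, and take $d_0$ sufficiently large.

**The distribution and the margin.** There is a set $\mathcal V\subseteq\{\pm1/\sqrt d\}^d$ of $N=\lfloor e^{\tau^2d/4}\rfloor$ vectors whose pairwise inner products are at most $\tau$. Indeed, by Hoeffding's inequality a random pair violates this with probability at most $e^{-\tau^2d/2}$, and there are fewer than $N^2/2$ pairs. Let $K$ be the convex hull of $\mathcal V\cup\{0\}$.

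An example is indexed by a pair $z=(w,V)$. The vector $w$ is uniform on the $2d$ signed standard basis vectors. Independently, $V$ contains each element of $\mathcal V$ independently with probability $s=\tau^2d/(16n)$. For $h\in\mathbb R^d$, define
$$m(h,z)=\langle h,w\rangle-{\rm dist}(h,K)-\max_{u\in V\cup\{0\}}\big(\langle h,u\rangle-\tau\|u\|\big).$$

This is a robust margin in the sense of Section 2. To see this, note that it is the minimum of $\langle h,a\rangle+t$ over the compact set of pairs
$$(a,t)=\Big(w-v-u,\ \max_{x\in K}\langle v,x\rangle+\tau\|u\|\Big),\qquad\|v\|\le1,\quad u\in V\cup\{0\}.$$
These pairs satisfy $\|a\|\le3$ and $0\le t\le2$. Place the finitely many examples at the centers of disjoint closed intervals of a common radius in $\mathbb R$, each with label 1. These intervals are the perturbation sets, and $\mathcal X$ is their union. Choose a Borel map $x\mapsto(a(x),t(x))$ that takes each interval onto the corresponding set of pairs.

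The kernel $\langle a(x),a(x')\rangle$ is bounded by 9. Its RKHS is Euclidean $\mathbb R^d$, since the vectors $a(x)$ span $\mathbb R^d$. We take the single auxiliary hypothesis $t(x)/2$, with $\beta=2$ and $\Psi(\beta)=\beta^2/2$.

**The loss.** Fix a $C^\infty$ non-increasing function $\psi$ that equals 1 on $(-\infty,1/2]$ and 0 on $[1,\infty)$. Let
$$\phi(t)=\psi(2+t/\tau)+\frac{\psi(\sqrt d\,t)}d+\frac1{15d\,(1+e^t)}.$$
This function is strictly decreasing, is bounded by 2, and is $H$-smooth for an absolute constant $H$. Its first term vanishes for $t\ge-\tau$ and equals 1 for $t\le-2\tau$. Since $m(0,z)=0$, we have $L_0=\phi(0)\in[1/d,2/d]$.

**The sample.** Let $\pi$ be the empirical distribution of $w_1,\dots,w_n$. Consider the following three events.

1. Some vector of $\mathcal V$ lies in none of $V_1,\dots,V_n$. Since $(1-s)^n\ge e^{-2sn}$, this fails with probability at most $\exp(-Ne^{-\tau^2d/8})$, which tends to 0 as $d\to\infty$.
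2. The first such vector $u_0$, in a fixed ordering of $\mathcal V$, has $\langle u_0,w_i\rangle>0$ for at least $2n/5$ indices. The $w_i$ are independent of the $V_i$, so this fails with conditional probability at most $e^{-n/50}$.
3. $\sum_w\pi(w)^2\le6/d$. The expectation of this sum is at most $1/n+1/(2d)\le3/(2d)$, so this fails with probability at most $1/4$.

For large $d_0$, all three hold with probability at least $1/2$. Assume that they do. Then $m(u_0,z_i)=\langle u_0,w_i\rangle=\pm1/\sqrt d\ge-\tau$ for every $i$, and hence
$$\Phi(u_0)\le\frac3{5d}+\frac1{15d}+\frac1{6d}=\frac5{6d}.$$
Every minimizer therefore has $\widehat L(\hat h)\le5/(6d)$ and $\|\hat h\|^2\le5$.

**The population loss.** A margin of at most $1/(2\sqrt d)$ incurs a loss of at least $1/d$. So at least a sixth of the training examples have a larger margin under $\hat h$. Put $r={\rm dist}(\hat h,K)$ and
$$A=\Big\{w:\ \langle\hat h,w\rangle>r+\frac1{2\sqrt d}\Big\}.$$
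Then $\pi(A)\ge1/6$. By Cauchy–Schwarz and the third event, $|A|\ge d/216$. The set $A$ contains no pair of opposite vectors, so it is orthonormal, and
$$5\ge\|\hat h\|^2\ge\frac d{216}\Big(r+\frac1{2\sqrt d}\Big)^2.$$
It follows that $\|\hat h\|^2\ge1/864$ and $r\le\sqrt{1080/d}$. For large $d_0$, the point $v\in K$ nearest to $\hat h$ satisfies
$$\langle\hat h,v\rangle\ge\|\hat h\|^2-r\|\hat h\|\ge\frac1{864}-\frac{74}{\sqrt d}\ge4\tau.$$
Hence $\langle\hat h,u\rangle\ge4\tau$ for some $u\in\mathcal V$. With probability at least $s/2$, a fresh example has both $u\in V$ and $\langle\hat h,w\rangle\le0$. Such an example has margin at most $-3\tau$ and loss at least 1. Therefore $L(\hat h)\ge s/2=\tau^2d/(32n)$. ∎
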